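# Sequential Multi-armed Bandits with Smoothed Rewards: Matching the Best First Benchmark without Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for the sequential multi-armed bandit (S-MAB) problem are obtained by learning each decision of a myopic oracle, the *best first* (BF) benchmark. They therefore scale with the inverse square of its smallest decision gap. We ask what it costs to match this benchmark when no gap is assumed, and the arbitrary expected rewards of the action sequences are instead perturbed independently at scale $\sigma$. We treat the case in which feedback does not steer the benchmark. Let $L$ be the maximum sequence length and $n$ the number of rounds. Averaged over the perturbation, gap-dependent bounds can be of order $L\sqrt n/\sigma$. We give an algorithm whose expected regret is $O(L^{3/2}\sigma^{-2}\log^3 n)$ for a fixed number of actions, and we prove that the coefficient $L^{3/2}\sigma^{-2}$ is optimal up to logarithms. In contrast, playing the benchmark's sequence even once can take $\tilde\Omega(L^2\sigma^{-2})$ rounds. Hence, the reward of the benchmark can be earned before its actions can be found.

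## 1 Introduction

In tutoring and in medical treatment, one decision often consists of an ordered series of actions, and its outcome is measured only when the series ends. Tekin and van der Schaar [14] model such problems as S-MABs. In each round the learner takes up to $L$ actions, then takes a *stop* action and observes one reward. There are exponentially many sequences, so the learner is compared with the BF benchmark, which always takes the action that would be best if it had to stop right afterwards.

Their algorithm FAL learns every decision of the benchmark. Its regret bound is proportional to $\Delta_{\min}^{-2}\log n$, where $\Delta_{\min}$ is the smallest margin by which one of these decisions is made. Some such condition is needed in the worst case, because decisions with tiny margins can lead to the only valuable sequence. The usual way to exclude such coincidences is to perturb the instance slightly. However, this does not rescue the gap-dependent bound. Under uniform perturbations of width $\sigma$, the event $\Delta_{\min}\le n^{-1/2}$ can have probability of order $L/(\sigma\sqrt n)$, and on this event the bound is linear in $n$.

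We therefore ask: *what is the smoothed regret with respect to the BF benchmark, and must the learner find out what the benchmark does in order to earn what it earns?*

We show that the regret is polylogarithmic in $n$ with coefficient $L^{3/2}/\sigma^2$, and that the answer to the second question is no. The exponent arises as follows. Comparing actions to accuracy $\epsilon$ costs about $1/(\sigma\epsilon)$ rounds per slot on average, and gives the wrong action with probability about $\epsilon/\sigma$. Staying on the benchmark's path requires $\epsilon\approx\sigma/L$, at total cost $L^2/\sigma^2$. But the *distribution* of each choice changes by only $(\epsilon/\sigma)^2$ in $\chi^2$-divergence. With $\epsilon\approx\sigma/\sqrt L$, the learner leaves the benchmark's path early, yet follows a path with a comparable distribution.

Comparable distributions still allow a constant loss per round. The main step of our analysis removes this loss. We show that approximate paths, started at the first $O(\log n)$ near ties of the exact path, together do as well as the exact path.

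Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm and its regret bound. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

The closest results measure regret against an exact greedy oracle. Besides [14], they include the greedy regret bounds of Lin, Li and Chen [10] and the episodic bandits of [15], both of which observe intermediate rewards. These bounds depend on the gaps of the oracle's decisions. In contrast, our bound has no gap and holds in a range where those decisions cannot be identified.

Another line of work weakens the benchmark. For submodular rewards, Tajdini, Jain and Jamieson [13] compete with approximately greedy sets, and obtain rates between $n^{2/3}$ and a $\sqrt n$ rate with an exponentially large coefficient. We keep the exact benchmark and assume no relation between the rewards of different sequences.

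Our perturbation model is the bounded-density model of Beier and Vöcking [3], with an added bound on the support. In smoothed contextual bandits [7], the greedy rule is the learner rather than the benchmark. For ordinary bandits, Bayesian regret of order $\log^2 n$ is due to Lai [8], but treating each sequence as an arm gives a coefficient exponential in $L$. Search in trees with random values or random advice is studied in [4, 11], with different targets and without sampling noise.

We use successive elimination [6] and UCB [1, 9] as subroutines. The Hölder step in Lemma 2 is the probability preservation property of the Rényi divergence, which yields a similar square-root saving in precision in lattice cryptography [2, 12]. Theorem 2 hides oscillating densities under Gaussian noise, as in lower bounds for deconvolution [5].

## 3 Problem Formulation

Let $\mathcal A$ be a set of $A\ge2$ actions. Sequences of length at most $L$ are the nodes of a tree with root $\emptyset$, in which $v$ has children $va$, $a\in\mathcal A$. The *gain* $g_v\in[0,1]$ of a sequence $v\ne\emptyset$ is the expected reward of stopping after $v$, minus the costs of its actions.

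In round $\rho$ the learner *plays* a node $v_\rho\neq\emptyset$, i.e., takes its actions and stops. It observes $g_{v_\rho}$ plus noise. Given the gains, the noise is centered, 1-sub-Gaussian and drawn afresh in each round, with a law that depends only on the node and its gain.

**Definition 1.** *A prior is $(\sigma,\kappa)$-smooth if the gains are independent, and each $g_v$ has a density that is at most $1/\sigma$ and is supported in an interval of length $\kappa\sigma$.*

Necessarily $\sigma\le1\le\kappa$. Arbitrary gains with independent uniform perturbations of width $\sigma$ give $\kappa=1$. The gains are drawn once, before the first round. The learner knows $A,L,\sigma,\kappa$, but neither the densities nor the intervals.

The S-MAB problem also allows feedback between actions. Our model covers feedback that does not change the benchmark's decisions, since its effect on the reward can be counted as noise. Some restriction is necessary. If the feedbacks are fair coins and the good last action is an arbitrary function of them, then the regret is linear for $2^{L-2}$ rounds, with or without a small perturbation.

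### 3.1 The Best First Benchmark

Let $\gamma_0=\emptyset$, and let $\gamma_{t+1}$ be the child of $\gamma_t$ with the largest gain. Ties have probability zero. The BF benchmark follows this path and stops at the first $t\ge1$ for which $t=L$ or $g_{\gamma_t}\ge g_{\gamma_{t+1}}$. We denote its sequence by $v^{\rm BF}$. Clearly,
$$g_{v^{\rm BF}}\le G:=\max_{1\le t\le L}g_{\gamma_t}.$$

### 3.2 Definition of the Regret

The regret in the first $m$ rounds is
$$\mathrm E[R(m)]:=\mathrm E\sum_{\rho=1}^m\big(g_{v^{\rm BF}}-g_{v_\rho}\big),$$
where the expectation includes the draw of the gains. The benchmark need not be optimal, so the regret can decrease with $m$. We therefore measure the difficulty of the problem by the largest deficit up to round $n$:
$$R^*(n):=\inf_{\text{algorithms}}\ \sup_{\text{smooth priors, noise}}\ \max_{m\le n}\mathrm E[R(m)].$$
Below, $C$ and $c$ are positive absolute constants whose values may change, and $x\vee y=\max(x,y)$.

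## 4 A Learning Algorithm for the Smoothed S-MAB Problem

We call our algorithm *Scouted Best First* (SBF). Its pseudocode is in Fig. 1. Let $\iota=1+\ln(4n)$ and $J=\lceil300\iota\rceil$. Let $\epsilon$ and $\xi$ be the largest powers of $1/2$ such that
$$\epsilon\le\frac{\sigma}{12\iota A\sqrt L},\qquad \xi\le\frac18\sqrt{\frac{\sigma\epsilon}{\kappa A^3JL}}.\tag{1}$$
These choices give $\xi\le\epsilon/4$.

To *screen* a node $v$ to accuracy $y$, SBF adds the children of $v$ to a list $\mathcal L$ and runs phases with accuracies $x=1,\frac12,\frac14,\dots,y$. In phase $x$ it plays each surviving child $\lceil256\iota/x^2\rceil$ times. It then removes those whose sample mean in this phase is more than $3x/4$ below the largest. Screening ends early if one child remains. Let $S(x)$ be the set of surviving actions after phase $x$, or the remaining singleton if screening has already ended.

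SBF grows a *trunk* by accurate screening. A trunk node with a near tie is *flagged*, and *scouts* are launched below it. Scouts screen coarsely and never branch. A branch of the trunk is abandoned after $J$ flags.

```
Scout(v):
  while |v| < L do
    Screen v to accuracy ε. Let a be the first action in S(ε).
    With probability 1/(2L), replace a by a uniformly random action.
    v = va

Trunk(v, j):
  if |v| = L or j = J then return
  Screen v to accuracy ξ, recording S(ε) and S(ξ).
  if |S(ε)| ≥ 2 then                        // v is flagged
    j = j + 1
    Run Scout(va) for every a in S(ε).
  Run Trunk(va, j) for every a in S(ξ).

SBF:
  Run Trunk(∅, 0).                          // the search
  Run UCB on the listed nodes, with fresh samples.
```
Figure 1: Pseudocode for SBF. Every screening uses fresh samples.

We use UCB with confidence parameter $n^{-2}$. In $n$ rounds it plays an arm with gap $\Delta$ at most $3+16\Delta^{-2}\ln n$ times in expectation [9, proof of Theorem 7.1].

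### 4.1 Regret Bound For SBF

**Theorem 1.** *For every $(\sigma,\kappa)$-smooth prior and every $m\le n$, SBF satisfies*
$$\mathrm E[R(m)]\le C\kappa A^4\,\frac{L^{3/2}}{\sigma^2}\,\iota^3 .$$

Restarting SBF with horizons $2^{2^k}$, $k\ge1$, gives the same bound without knowledge of $n$.

We analyze an idealized search, which is run to completion and in which every sample mean of phase $x$ is clipped to within $x/8$ of the true gain. Each mean is altered with conditional probability at most $2e^{-2\iota}\le n^{-2}$. Hence, the real and idealized algorithms agree for $n$ rounds with probability at least $1-1/n$, and their regrets differ by at most 1.

At a node $v$, let $Z_a=\max_{b\ne a}g_{vb}$ and $d_a=|g_{va}-Z_a|$. Idealized screening never removes the best child, and
$$\{a:g_{va}\ge Z_a-x/2\}\subseteq S(x)\subseteq\{a:g_{va}\ge Z_a-x\}.\tag{2}$$
Child $va$ is played in phase $x$ only if $d_a\le2x$. Screening to accuracy $y$ thus takes at most $C\iota\sum_a(d_a\vee y)^{-2}$ rounds. Since $\mathrm P(d_a\le x)\le2x/\sigma$,
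$$\mathrm E(d_a\vee y)^{-2}=\int_y^\infty\frac{2\,\mathrm P(d_a\le x)}{x^3}\,dx\le\frac4{\sigma y}.\tag{3}$$

Whether the trunk or a given scout reaches $v$, and the counter $j$ with which the trunk reaches it, are determined at strict ancestors of $v$. They are therefore independent of the gains strictly below $v$. We use this fact throughout.

The first lemma says that a rarely chosen action is rarely in a near tie, and that very close ties are controlled by flags. Fix a threshold $z$ and a node $v$. Let $\mathcal E=\{\max_ag_{va}\le z\}$, and define
$$\tau_a=\mathrm P(d_a\le\epsilon,\ \mathcal E),\qquad q_a=\mathrm P(g_{va}\ge Z_a-\epsilon,\ \mathcal E),\qquad\theta=\frac1{18\iota^2AL}.$$
Let $f_v$ be the probability that a trunk screening flags $v$.

**Lemma 1.** *(i) $\tau_a^2\le\theta q_a$ for all $a$. (ii) For $x\le\epsilon/4$,*
$$\sum_a\mathrm P(d_a\le x)\le\frac x\xi\sqrt{\frac{f_v}{JL}}\le\frac x{2\xi}\Big(\frac{f_v}J+\frac1L\Big).$$

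*Proof.* The variables $X=g_{va}$ and $Z=Z_a$ are independent, with densities at most $1/\sigma$ and $A/\sigma$.

(i) Let $\phi_X,\phi_Z$ be these densities restricted to $(-\infty,z]$. Put $k(x)=\int_{x-\epsilon}^{x+\epsilon}\phi_Z$ and $F(x)=\int_{-\infty}^{x+\epsilon}\phi_Z$. Then $\tau_a=\int\phi_Xk$ and $q_a=\int\phi_XF$. Moreover, $k\le2A\epsilon/\sigma$, and $\int_{-\infty}^xk\le2\epsilon F(x)$ by Fubini's theorem. Hence,
$$\tau_a^2=2\int\phi_X(x)k(x)\Big(\int_{-\infty}^x\phi_Xk\Big)dx\le\frac{8A\epsilon^2}{\sigma^2}q_a\le\theta q_a.$$

(ii) Let $I_i=[i\epsilon/4,(i+2)\epsilon/4)$ for $i\in\mathbb Z$. Two points at distance at most $x$ lie in a common $I_i$, and each point lies in two of these intervals. Put $\alpha_i=\mathrm P(X\in I_i)$ and $\beta_i=\mathrm P(Z\in I_i)$. Conditioning on either variable gives
$$\mathrm P(X,Z\in I_i,\ d_a\le x)\le\frac{2x}\sigma\min(A\alpha_i,\beta_i)\le\frac{2x}\sigma\sqrt{A\alpha_i\beta_i}.$$
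At most $7\kappa\sigma/\epsilon$ of the $\alpha_i$ are nonzero. If $d_a\le\epsilon/2$, then the two best children are within $\epsilon/2$, so $v$ is flagged by (2). Thus $\sum_i\alpha_i\beta_i\le2f_v$. The Cauchy–Schwarz inequality gives $\mathrm P(d_a\le x)\le8x\sqrt{\kappa Af_v/(\sigma\epsilon)}$. We sum over $a$ and apply (1). □

We say that a *hit* occurs at a node if one of its children has gain above $z$. Let $h(v)$ be the probability that the exact greedy path from $v$ to depth $L$ contains a hit. Let $u(v)$ be the same probability for the path of Scout$(v)$. Both are zero at depth $L$. With $s=\mathrm P(\mathcal E^c)$ and $p_a=\mathrm P(g_{va}>Z_a,\ \mathcal E)$, we have
$$h(v)=s+\sum_ap_ah(va).\tag{4}$$

**Lemma 2.** *If $h(v)\ge1/(4n)$, then $u(v)\ge h(v)/30$.*

*Proof.* Let $\eta=1/(2L)$, $r=\iota/(\iota-1)\le2$ and $\beta=(1-\eta)^2/(1+\frac1{4L})$. We prove by backward induction on $|v|$ that
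$$u(v)\ge\tfrac12\beta^{L-|v|}h(v)^r.\tag{5}$$
This suffices, since $\beta^L\ge e^{-1/4}/4$, and $h^{r-1}\ge1/e$ for $h\ge1/(4n)$.

The claim is clear at depth $L$. It is also clear if $s\ge1/2$, because $u(v)\ge s$. Assume $s<1/2$. Let $\tilde p_a$ be the probability that $\mathcal E$ holds and $a$ is the first action in $S(\epsilon)$. Define distributions on $\mathcal A\cup\{*\}$ by $P_*=Q_*=s$ and
$$P_a=(1-\eta)p_a+\eta\frac{1-s}A,\qquad Q_a=(1-\eta)\tilde p_a+\eta\frac{1-s}A.$$
Then $u(v)=s+\sum_aQ_au(va)$ and $Q_a\ge\tilde p_a/2+1/(4AL)$.

By (2), both $p_a$ and $\tilde p_a$ lie in $[q_a-\tau_a,q_a]$. Lemma 1(i) gives $\tau_a^2\le\theta(\tilde p_a+\tau_a)$, and so
$$(P_a-Q_a)^2\le\tau_a^2\le2\theta\tilde p_a+\theta^2\le4\theta Q_a.$$
For an outcome $o$, let $y_o=P_o/Q_o-1$, with $y_*=0$. We obtain
$$|y_o|\le4\sqrt{\theta AL}\le1/\iota,\qquad \sum_oQ_oy_o=0,\qquad \sum_oQ_oy_o^2\le4A\theta.$$
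Since $(1+y)^\iota\le1+\iota y+\iota^2y^2$ for $|y|\le1/\iota$,
$$\Lambda:=\sum_oQ_o(1+y_o)^\iota\le1+4\iota^2A\theta\le1+\frac1{4L}.$$
Set $h_*=1$ and $h_a=h(va)$. By (4) and Hölder's inequality,
$$(1-\eta)h(v)\le\sum_oP_oh_o\le\Lambda^{1/\iota}\Big(\sum_oQ_oh_o^r\Big)^{1/r}.$$
As $r\le2$ and $r/\iota\le1$, we get $\sum_oQ_oh_o^r\ge\beta h(v)^r$. The induction hypothesis at the children now gives (5). □

The next lemma removes the factor 30. We follow the exact path until the scouts already launched are as likely to find a hit as the rest of that path is. We show that this almost always happens within $J$ flags. Let $M=\max_{v\in\mathcal L}g_v$ at the end of the search.

**Lemma 3.** *For every $z$, $\mathrm P(M>z)\ge\mathrm P(G>z)-2/n$. Hence, $\mathrm E[M]\ge\mathrm E[G]-2/n$.*

*Proof.* Draw a trunk screening in advance for every node of depth less than $L$. Let $\mathcal F_t$ be generated by the children's gains and these screenings at $\gamma_0,\dots,\gamma_{t-1}$. Let $T$ be the first $t$ such that $t=L$ or $J$ of these nodes are flagged. The trunk screens $\gamma_0,\dots,\gamma_{T-1}$. For flagged $\gamma_t$, let $w_t$ be the first child other than $\gamma_{t+1}$ whose action is in $S(\epsilon)$.

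If one of $\gamma_0,\dots,\gamma_{t-1}$ has a hit, set $H_t=1$ and $W_t=0$. Otherwise, set
$$H_t=h(\gamma_t),\qquad W_t=\prod_{i<t:\ \gamma_i\text{ flagged}}(1-u(w_i)).$$
By (4), $H_t$ is a martingale with $H_0=\mathrm P(G>z)$. The sets of strict descendants of the $w_i$ are disjoint, and $\mathcal F_L$ reveals none of their gains. Therefore $\mathrm P(M>z\mid\mathcal F_L)\ge1-W_t$ for $t\le T$.

Let $\nu$ be the first $t$ with $H_t\le V_t:=1-W_t+1/n$. This is a stopping time, and $\nu\le L$. Optional stopping gives
$$\mathrm P(M>z)\ge\mathrm E\big[(H_\nu-1/n)\,\mathrm I(\nu\le T)\big]\ge H_0-\frac1n-\mathrm P(\nu>T).$$
It remains to show that $\mathrm P(\nu>T)\le1/n$. On this event, the first $T$ steps contain $J$ flags and no hit, and $H_t>V_t\ge1/n$ for all $t\le T$.

Consider a step $t$ at which $\gamma_t$ is flagged and none of $\gamma_0,\dots,\gamma_t$ has a hit. Call it *good* if $h(w_t)\ge h(\gamma_t)/4$, and *bad* otherwise.

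*Good steps.* On $\{\nu>T\}$, Lemma 2 gives $u(w_t)\ge V_t/120$ at each good step $t<T$. Since $W_{t+1}=W_t(1-u(w_t))$ and $V_t+W_t\ge1$,
$$\frac{V_{t+1}/W_{t+1}}{V_t/W_t}=\frac{1+W_tu(w_t)/V_t}{1-u(w_t)}\ge\Big(1+\frac{W_t}{120}\Big)\Big(1+\frac{V_t}{120}\Big)\ge\frac{121}{120}.$$
The ratio $V_t/W_t$ starts at $1/n$ and never decreases. It is less than $n$ at time $T$, because $V_T<H_T\le1$. Thus there are at most $242\ln n$ good steps before $T$.

*Bad steps.* Condition on $\mathcal F_t$, with no hit so far, $\gamma_t=v$ and $h(v)>0$. Let $B=\{a:h(va)<h(v)/4\}$ and $b=\sum_{a\in B}p_a$. Let $I$ indicate that step $t$ is bad. A bad step requires $\mathcal E$, and $d_a\le\epsilon$ for some $a\in B$. From $\tau_a^2\le\theta(p_a+\tau_a)$ we get $\tau_a\le p_a+2\theta$. Hence,
$$\mathrm E[I]\le b+2A\theta\le b+1/L.$$
Let $Y=\sqrt{H_{t+1}/H_t}$ and $D=\mathrm E(Y-1)^2$. Since $\mathrm E[Y^2]=1$, we have $\mathrm E[Y]=1-D/2$. With probability at least $b$ we have $Y<1/2$, so $D\ge b/4$. Using $YI\le\frac32I+\frac12(Y-1)^2$,
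$$\mathrm E\Big[Y\Big(1+\frac I{16}\Big)\Big]\le1-\frac{15}{32}D+\frac3{32}\Big(b+\frac1L\Big)\le1+\frac1L.$$
Let $N_t$ count the bad steps before $t$. After a hit, or once it is zero, $H_t$ stays constant and no step is bad. Therefore $\sqrt{H_t}\,(17/16)^{N_t}(1+1/L)^{-t}$ is a supermartingale, and $\mathrm E[\sqrt{H_T}\,(17/16)^{N_T}]\le e$.

On $\{\nu>T\}$ we have $H_T>1/n$ and $N_T\ge J-242\ln n$. Markov's inequality gives
$$\mathrm P(\nu>T)\le e\sqrt n\,(16/17)^{J-242\ln n}\le1/n.$$
Integrating over $z\in[0,1]$ gives the claim about expectations. □

**Lemma 4.** *In expectation, the trunk screens at most $6L$ nodes and flags at most $11J$ of them. The expected length of the search is at most $C\kappa A^4L^{3/2}\sigma^{-2}\iota^3$ rounds.*

*Proof.* Give a node screened by Trunk$(v,j)$ the weight $(1-1/J)^j\in[1/e,1]$. Let $\Phi_t$ be the expected total weight at depth $t$, and $\Psi_t$ the expected weight of the flagged nodes at that depth. By (2) and Lemma 1(ii), the expected weight of the children of $v$, divided by the weight of $v$, is at most
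$$1-\frac{f_v}J+\mathrm E[|S(\xi)|-1]\le1-\frac{f_v}J+\sum_a\mathrm P(d_a\le\xi)\le1-\frac{f_v}{2J}+\frac1{2L}.$$
Thus $\Phi_{t+1}\le(1+\frac1{2L})\Phi_t-\Psi_t/(2J)$, with $\Phi_0=1$. This gives $\Phi_t\le2$, and summing over $t$ gives $\sum_t\Psi_t\le4J$. The first two claims follow.

To bound the cost of a trunk screening, split the integral in (3) at $\epsilon/4$ and use Lemma 1(ii) below that point. The expected cost at $v$ is at most
$$C\iota\Big[\frac1{\xi^2}\Big(\frac{f_v}J+\frac1L\Big)+\frac A{\sigma\epsilon}\Big].$$
The trunk therefore takes at most $C\iota(\xi^{-2}+AL/(\sigma\epsilon))$ rounds in expectation. The scouts perform at most $11AJL$ screenings in expectation, each with expected cost at most $C\iota A/(\sigma\epsilon)$. Substituting (1) completes the proof. □

*Proof of Theorem 1.* We write
$$\mathrm E[R(m)]=m\,\mathrm E[g_{v^{\rm BF}}-M]+\mathrm E\sum_{\rho\le m}(M-g_{v_\rho}).$$
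The first term is at most 2 by Lemma 3. Each summand of the second lies in $[0,1]$, so Lemma 4 bounds the contribution of the search.

Let $\psi(x)=1/(x\vee n^{-1})$. Given the list and the gains, a listed node with gap $\Delta=M-g_v>0$ contributes at most $\min(n\Delta,19\iota/\Delta)\le19\iota\,\psi(\Delta)$ under UCB.

Let $X_1,\dots,X_K$ be the gains of the listed nodes in order of first insertion, and let $M_i=\max_{j\le i}X_j$. We claim that
$$\sum_{i:X_i<M}\psi(M-X_i)\le\sum_{i=2}^K\psi(|X_i-M_{i-1}|).$$
If $X_i<M_{i-1}$, then $M-X_i\ge M_{i-1}-X_i$, and we charge term $i$ on the right. If $X_i=M_i<M$, let $i'$ be the next index at which the running maximum increases. Then $M-X_i\ge X_{i'}-M_{i'-1}$, and we charge term $i'$. No term is charged twice, which proves the claim.

The search does not depend on a node's gain before it lists that node. Hence, given the past and $K\ge i$, the density of $X_i$ is at most $1/\sigma$. Each term on the right then has conditional expectation at most $(2/\sigma)\int_0^1\psi\le2\iota/\sigma$. By Lemma 4, $\mathrm E[K]\le CA^2JL$. So UCB contributes at most $CA^2L\iota^3/\sigma$. □

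## 5 Lower Bounds

In this section the noise is standard Gaussian.

### 5.1 The Cost of Matching the Benchmark

**Theorem 2.** *There are constants $C_0,c>0$ with the following property. Suppose that*
$$C_0\ln^3(1/\sigma)\le L\le\frac1{24\sigma},\qquad n\le\frac{c\,L^{3/2}}{\sigma^2\ln^{3/2}(1/\sigma)}.$$
*Then every algorithm has $\mathrm E[R(n)]\ge n/8$ under some $(\sigma,6)$-smooth prior.*

*Proof.* We construct two densities such that a draw from one tends to exceed a draw from the other, although a limited number of noisy observations cannot tell them apart. The final reward tests for this tendency. Let
$$\lambda=2\ln\frac1\sigma,\qquad\omega=\frac{\sqrt{L/\lambda}}{64\sigma},\qquad w=\frac{4\sqrt\lambda}\omega,\qquad N=\lfloor w^{-2}\rfloor,\qquad\zeta=e^{-4\lambda}.$$
Choose $c$ so that $n\le\sqrt{\lambda L}/w^2$. In particular, $n\le e^{2\lambda}$. Taking $C_0$ large forces $\sigma$ to be small and $\lambda$ to be large.

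*Two densities.* Let $X=U+wZ$, where $U$ is uniform on $[-2\sigma,2\sigma]$ and $Z$ is an independent standard Gaussian. Its density $\chi$ is even and at most $1/(4\sigma)$. Since $w/\sigma=256\lambda/\sqrt L$, we have $\mathrm P(|X|>3\sigma)\le\zeta$ for large $C_0$. Put
$$\varphi_0(x)=1+\cos\omega x,\qquad\varphi_1(x)=1+\sin\omega x.$$
Let $\chi_i$ be the probability density proportional to $\chi\varphi_i$ on $[-3\sigma,3\sigma]$.

Let $\mathbf Y$ consist of $N$ noisy observations of $X$. Given $U$ and $\mathbf Y$, the variable $X$ is Gaussian with variance $(w^{-2}+N)^{-1}\ge w^2/2$. Hence $|\mathrm E[e^{\mathrm i\omega X}\mid\mathbf Y]|\le e^{-\omega^2w^2/4}=\zeta$, and
$$\mathrm E\,\big|\,\mathrm E[\varphi_i(X)\,\mathrm I(|X|\le3\sigma)\mid\mathbf Y]-1\big|\le3\zeta.$$
The normalizing constants are therefore within $3\zeta$ of 1, so $\chi_i\le1/\sigma$. Also, the law of $\mathbf Y$ under $\chi_i$ is within total variation distance $3\zeta$ of its law under $\chi$.

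*The bias.* Let $X_0\sim\chi_0$ and $X_1\sim\chi_1$ be independent, and let $X'$ be an independent copy of $X$. Then
$$2\,\mathrm P(X_1>X_0)-1=\mathrm E[\varphi_1(X)\varphi_0(X')\operatorname{sgn}(X-X')]+O(\zeta).$$
Expand the product. The constant term and the term with $\cos\omega X'$ alone vanish by symmetry.

The term with $\sin\omega X$ alone is $\int\chi(2F-1)\sin\omega x\,dx$, where $F$ is the distribution function of $\chi$. We have $\|\chi'\|_1\le1/(2\sigma)$ and $\|\chi''\|_1\le1/(2\sigma w)$. Two integrations by parts bound this term by $O(1/(\sigma w\omega^2))$.

For the last term, write $2\sin\omega X\cos\omega X'=\sin\omega(X+X')+\sin\omega(X-X')$. The first summand contributes zero by exchangeability. Let $\varrho=\chi*\chi$ be the density of $X-X'$. As $\|\varrho''\|_1\le\|\chi'\|_1^2$, two integrations by parts show that the second contributes
$$\int_0^\infty\varrho(x)\sin\omega x\,dx=\frac{\varrho(0)}\omega+O\Big(\frac1{\sigma^2\omega^2}\Big).$$
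By the Cauchy–Schwarz inequality, $\varrho(0)=\int\chi^2\ge(1-\zeta)^2/(6\sigma)$. Relative to $1/(\sigma\omega)$, the three errors are $O(\zeta\sqrt L)$, $O(\lambda^{-1/2})$ and $O(\sqrt{\lambda/L})$. Thus, for large $C_0$,
$$\mathrm P(X_1>X_0)\ge\frac12+\frac1{16\sigma\omega}=\frac12+4\sqrt{\lambda/L}.\tag{6}$$

*The priors.* Fix two actions, 0 and 1. Every sequence that contains another action has gain uniform on $[0,\sigma]$. Each binary node $v$ of depth at most $L-2$ receives an independent uniform label $b_v\in\{0,1\}$. Its child $vb_v$ has density $\chi_1$ and its other binary child has density $\chi_0$, both translated by $\frac14+6\sigma(|v|+1)$.

The *score* of a binary sequence of length $L$ is the number of its first $L-1$ actions that equal the label of the node at which they are taken. The sequence is *valuable* if its score is at least $(L-1)/2+3\sqrt{\lambda L}$. Its gain is uniform on $[\frac34,\frac34+\sigma]$ if it is valuable, and on $[\frac12,\frac12+\sigma]$ otherwise.

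Each fixed labeling gives a $(\sigma,6)$-smooth prior. Gains increase along binary paths, so the benchmark reaches depth $L$. By (6) and Hoeffding's inequality, $v^{\rm BF}$ is valuable with probability at least $1-e^{-\lambda/2}$.

*The learner.* Represent the observations of each node by a table drawn in advance. Define a modified environment by two changes. First, every binary sequence of length $L$ has the lower of the two gain laws. Second, at each shorter binary node, the first $N$ entries are generated from the translated $\chi$ instead of $\chi_i$. The later entries follow their true conditional law given the first $N$ entries and the label.

Given the labels, we can couple the true and modified tables independently across nodes so that, except at valuable sequences, each pair differs with probability at most $3\zeta$. The learner plays at most $n$ nodes. So, except with probability $3n\zeta$, the two runs agree until a valuable sequence is selected.

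In the modified run, reveal $b_v$ when a child of $v$ is first played more than $N$ times. At most $nw^2\le\sqrt{\lambda L}$ labels are revealed. The other labels affect no observation, so they are independent and uniform given the entire run and the revealed labels. By Hoeffding's inequality, each sequence played is valuable with conditional probability at most $e^{-8\lambda}$.

The true learner therefore plays a valuable sequence with probability at most $3n\zeta+ne^{-8\lambda}\le4e^{-2\lambda}$. Averaged over the labels, its regret per round is at least
$$\tfrac34(1-e^{-\lambda/2})-\big(\tfrac12+\sigma\big)-4e^{-2\lambda}\ge\tfrac18.$$
Some fixed labeling attains this bound. □

The theorem also holds for Bernoulli rewards, with $\kappa=10$ and other constants. Apply the Gaussian distribution function to all gains. This preserves their order, its derivative on $[0,1]$ lies in $[0.24,0.4]$, and the resulting Bernoulli observation can be simulated by the sign of the Gaussian one.

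**Corollary 1.** *Fix $A\ge2$ and $\kappa\ge6$. For all sufficiently small $\sigma$, all $L\ge C_0\ln^3(1/\sigma)$ and all $n$,*
$$R^*(n)=\tilde\Theta\Big(\min\Big\{n,\ \frac{\min(L,1/\sigma)^{3/2}}{\sigma^2}\Big\}\Big),$$
*where $\tilde\Theta$ hides powers of $\ln(4n)$ and $\ln(1/\sigma)$.*

*Proof.* For the lower bound, apply Theorem 2 at depth $\min(L,\lfloor1/(24\sigma)\rfloor)$ and at the largest admissible horizon $m\le n$. Longer sequences receive gains uniform on $[0,\sigma]$.

For the upper bound, the benchmark reaches depth $k$ only if some path of length $k$ has increasing gains. This has probability at most $(A/\sigma)^k/k!$, which is at most $1/n$ for $k=\lceil e^2A/\sigma+\ln n\rceil$. Running SBF to depth $\min(L,k)$ thus adds at most 1 to the bound of Theorem 1 for that depth. Finally, the regret never exceeds $n$. □

### 5.2 The Cost of Finding the Benchmark

**Theorem 3.** *Let $A=2$ and $2\le L\le1/(2\sigma)$. Let the gains be independent, uniform on $[(t-1)\sigma,t\sigma]$ at each depth $t<L$, and with arbitrary smooth laws on $[\frac12,1]$ at depth $L$. Then, for every algorithm and every $\rho\le n$,*
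$$\mathrm P(v_\rho=v^{\rm BF})\le\exp\Big(-\frac{L-1}{10}\min\Big\{1,\frac1{\sigma\sqrt n}\Big\}\Big).$$

*Proof.* The benchmark reaches depth $L$, so the learner must guess $\gamma_{L-1}$. Give it $n$ observations of every node. Let $\pi_v(a)$ be the posterior probability that $va$ is the better child of $v$. For $|v|\le L-2$, the vectors $\pi_v$ are independent copies of one random vector $\pi$. The posterior probability of a path is the product of the corresponding entries. Bounding the maximum by the Euclidean norm and using Jensen's inequality,
$$\mathrm P(v_\rho=v^{\rm BF})\le\Big(\mathrm E\sum_{\text{paths}}\prod\pi_v(a)^2\Big)^{1/2}=\big(\mathrm E[\pi(0)^2+\pi(1)^2]\big)^{(L-1)/2}\le(1-\delta)^{(L-1)/2},$$
where $\delta=\mathrm E\min(\pi(0),\pi(1))$ is the Bayes error of one comparison.

Two siblings are within $n^{-1/2}$ with probability at least $\min\{1,1/(\sigma\sqrt n)\}$. In that case, even a test that is told the unordered pair of gains errs with probability at least $\mathrm P(Z>1/\sqrt2)>1/5$, where $Z$ is standard Gaussian. Hence $\delta\ge\frac15\min\{1,1/(\sigma\sqrt n)\}$. □

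For $L$ in the range of Theorem 2, a union bound shows that any learner plays $v^{\rm BF}$ within its first $cL^2/(\sigma\ln(1/\sigma))^2$ rounds with probability at most $1/100$. Over $n$ rounds, any learner differs from the benchmark in at least $c\min\{n,L\sqrt n/\sigma\}$ rounds in expectation. Thus the bound of Theorem 1 cannot be obtained by counting the rounds in which the learner disagrees with the benchmark.

## 6 Conclusion

We determined the smoothed regret with respect to the BF benchmark up to logarithmic factors, for a fixed number of actions and feedback that does not steer the benchmark. Matching its expected reward costs $\tilde\Theta(L^{3/2}/\sigma^2)$, while finding its sequence can cost $\tilde\Omega(L^2/\sigma^2)$.

Three questions remain open. The first is the optimal dependence on $A$. The second is whether the exponent $3/2$ can be lowered for a known perturbation law such as the Gaussian, since our lower bound uses unknown oscillating densities. The third is whether the same saving is possible when feedback steers the benchmark through a small number of states.
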